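# An elementary convergence proof for domain decomposition methods with sparsity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fornasier (2007) introduced a sequential and a parallel domain decomposition algorithm for minimizing $\|g-Tu\|^2+\tau\|u\|_1$ on $\ell_2$. For $\|T\|<1$, $\tau>0$, a starting point in $\ell_1$ and fixed finite numbers of inner iterations, he proved that the iterates have strong accumulation points and that all of these are minimizers. We give a short, self-contained proof for both algorithms at once, with any finite number of disjoint subdomains. The main observation is that the parts removed by thresholding form a Cauchy sequence in $\ell_2$. This confines the parts that are kept to a finite set of coordinates, where the Bolzano–Weierstrass theorem applies. Under the same assumptions, one further lemma shows that the whole sequence converges in $\ell_1$ at a linear rate, even if the minimizer is not unique. This confirms Fornasier's conjecture that there is only one accumulation point.

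## 1. Introduction: iterative thresholding and norm convergence

When the unknown in a linear inverse problem is expected to have few significant frame coefficients, it is common to regularize by the $\ell_1$ norm of these coefficients. Let $\Lambda$ be a countable set, $\ell_p=\ell_p(\Lambda)$ the usual spaces of real sequences, $\mathcal H$ a real Hilbert space and $T:\ell_2\to\mathcal H$ a bounded linear operator. Given $g\in\mathcal H$ and $\tau>0$, one minimizes

$$\mathcal J(u)=\|g-Tu\|_{\mathcal H}^2+\tau\|u\|_1, \tag{1}$$

with $\mathcal J=+\infty$ outside $\ell_1$. We assume $\|T\|<1$, which can be arranged by rescaling. The basic algorithm is the *thresholded Landweber iteration*

$$u^{(n+1)}=\mathbb S_\tau\big(u^{(n)}+T^*(g-Tu^{(n)})\big),\qquad (\mathbb S_\tau a)_\lambda=\operatorname{sign}(a_\lambda)\max\{|a_\lambda|-\tfrac\tau2,0\}. \tag{2}$$

Daubechies, Defrise and De Mol [5] proved that it converges in norm.

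To accelerate (2), Fornasier [6] split $\Lambda$ into subdomains and iterated on each of them, either in turn or in parallel. More general splittings and penalties are studied in [7]. The main result of [6] (theorems 3.8 and 4.2 there) states that both algorithms have strong accumulation points, all of which minimize $\mathcal J$. Its proof first identifies the weak accumulation points by means of surrogate functionals and limits of subdifferentials. It then passes to the norm topology through a long chain of estimates ending in [5, lemma 3.18]. Convergence of the whole sequence is obtained for a unique minimizer and conjectured in general.

For the iteration (2), simpler arguments have since been found. Bredies and Lorenz [4] start from a minimizer and its optimality condition, show that the iterates form a minimizing sequence, and bound their tails by a Bregman distance. Garrigos, Rosasco and Villa [8], whose work is the closest to ours, show that the iterates stay in a finite-dimensional space determined by the dual solution; see also [10] for support identification in finite dimensions. They then invoke the weak convergence theorem for forward–backward splitting and, for a linear rate, an error bound for piecewise polynomial functions. Both papers use the non-expansivity of the map in (2), which can fail for its subdomain versions (see section 5). One can also obtain compactness of minimizing sequences by combining weak compactness, lower semicontinuity and the Kadec–Klee property of $\ell_1$, as in [9].

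We keep the idea of a reduction to finite dimensions from [4, 8], but reach it directly, by comparing the iterates with one another instead of with a solution. This has two advantages.

1. The theorem of [6] follows from the expansion of a square, the Cauchy criterion and the Bolzano–Weierstrass theorem. We need no weak compactness, lower semicontinuity, duality or non-expansivity. Even the existence of a minimizer is a by-product.
2. Only finitely many sign patterns occur, so linear convergence of the whole sequence follows from the pigeonhole principle, without any error bound theorem.

Several ingredients have a history. Pairing a descent estimate with a residual estimate, as in lemma 3.1, is the standard scheme of [1, 3]. Lemma 4.1 is a Łojasiewicz inequality along the iterates, and such inequalities are known for (1) in finite dimensions [2, 12]. Sorting iterates by their active sets is a device used in [11, 13]. For linear convergence of block coordinate methods see [13, 15] in finite dimensions, and [14] for its relation to quadratic growth in Hilbert spaces. None of these results is assumed below.

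Section 2 describes the algorithms and the one inequality that we need. Section 3 proves the theorem of [6], and section 4 proves convergence of the whole sequence. Section 5 contains an example and two variants.

## 2. The domain decomposition algorithms

Let $\Lambda=\Lambda_1\cup\dots\cup\Lambda_N$ be a partition, and let $P_i$ be the coordinate projection onto $\Lambda_i$. A *local step* on $\Lambda_i$ applies (2) to the coordinates in $\Lambda_i$ and leaves the others unchanged:

$$G_i(x)=x-P_ix+P_i\,\mathbb S_\tau\big(x+T^*(g-Tx)\big).$$

Since $\mathbb S_\tau a$ has finite support for $a\in\ell_2$, each $G_i$ maps $\ell_1$ into itself. Fix integers $L_1,\dots,L_N\geqslant1$ and $u^{(0)}\in\ell_1$. The *sequential algorithm* is

$$u^{(n+1)}=G_N^{L_N}\circ\dots\circ G_1^{L_1}(u^{(n)}), \tag{3}$$

and the *parallel algorithm* is

$$u^{(n+1)}=\frac1N\sum_{i=1}^N G_i^{L_i}(u^{(n)}). \tag{4}$$

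For $N=2$ these are exactly algorithms (12) and (29) of [6]. For general $N$ they are (36) and (37) of [6], with the inner loops of the latter started from $u^{(n)}$ as in (29). We put $\theta=1$ for (3) and $\theta=1/N$ for (4).

**Definition 1.** *A vector $s\in\ell_2$ is a sign of $v\in\ell_2$ on $I\subseteq\Lambda$ if $|s_\lambda|\leqslant1$ and $s_\lambda v_\lambda=|v_\lambda|$ for all $\lambda\in I$. When $I=\Lambda$ we simply call it a sign of $v$. The residual of any pair $v,s\in\ell_2$ is*

$$r(v,s)=T^*(Tv-g)+\tfrac\tau2\,s.$$

Note that signs are required to be square summable. The definition of thresholding says that

$$v=\mathbb S_\tau a\quad\Longleftrightarrow\quad a=v+\tfrac\tau2\,s\ \text{ for some sign $s$ of $v$.} \tag{5}$$

Let $v,z\in\ell_1$, and let $s$ be a sign of $v$ on the set where $v$ and $z$ differ. Expanding the square in (1) and using $|z_\lambda|-|v_\lambda|\geqslant s_\lambda(z_\lambda-v_\lambda)$, we obtain

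$$\mathcal J(z)\geqslant\mathcal J(v)+2\langle r(v,s),z-v\rangle+\|T(z-v)\|_{\mathcal H}^2. \tag{6}$$

Equality holds if $s$ is also a sign of $z$.

## 3. Strong convergence of the sequential and parallel algorithms

In this section and the next, $(u^{(n)})$ is generated by (3) or (4).

### 3.1. One outer iteration

**Lemma 3.1.** *There are a constant $C>0$ and vectors $v^{(n)}\in\ell_1$, with signs $s^{(n)}$ and residuals $r^{(n)}=r(v^{(n)},s^{(n)})$, such that for all $n\geqslant 0$*

$$u^{(n+1)}=(1-\theta)u^{(n)}+\theta v^{(n)}, \tag{7}$$

$$\|v^{(n)}-u^{(n)}\|_2^2+\|r^{(n)}\|_2^2\leqslant C\big(\mathcal J(u^{(n)})-\mathcal J(u^{(n+1)})\big). \tag{8}$$

**Proof.** Consider a local step $y=G_i(x)$ with $x\in\ell_1$. By (5), there is a sign $s$ of $y$ on $\Lambda_i$ with $P_i\,r(x,s)=x-y$. Hence

$$P_i\,r(w,s)=x-y+P_iT^*T(w-x)\qquad\text{for all }w\in\ell_2. \tag{9}$$

Since $x-y$ is supported in $\Lambda_i$, inequality (6) and identity (9) with $w=y$ give

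$$\mathcal J(x)-\mathcal J(y)\geqslant2\|x-y\|_2^2-\|T(x-y)\|_{\mathcal H}^2\geqslant\|x-y\|_2^2. \tag{10}$$

The computation of $u^{(n+1)}$ from $u^{(n)}$ involves $K=L_1+\dots+L_N$ local steps. Let $D$ be the sum of the squared $\ell_2$ norms of their increments $y-x$. Summing (10), and using the convexity of $\mathcal J$ in the parallel case, we get

$$\mathcal J(u^{(n)})-\mathcal J(u^{(n+1)})\geqslant\theta D.$$

Let $v^{(n)}$ be $u^{(n)}$ plus all $K$ increments, so that (7) holds. The starting point $x$ of any of the $K$ steps is $u^{(n)}$ plus some of the increments. Thus $\|v^{(n)}-x\|_2\leqslant\sqrt{KD}$ by the Cauchy–Schwarz inequality, and this includes $x=u^{(n)}$.

For each $i$, let $x\mapsto y$ be the last of the steps on $\Lambda_i$, and let $s^{(n)}$ agree on $\Lambda_i$ with the sign $s$ of that step. Since $P_iy=P_iv^{(n)}$, this defines a sign of $v^{(n)}$. Taking $w=v^{(n)}$ in (9) yields $\|P_ir^{(n)}\|_2\leqslant2\sqrt{KD}$. So (8) holds with $C=(1+4N)K/\theta$. □

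### 3.2. Reduction to finitely many coordinates

The next lemma is the core of the proof. It does not refer to the algorithms.

**Lemma 3.2.** *Let $(v^{(n)})$ be any bounded sequence in $\ell_2$ with signs $s^{(n)}$ such that $r^{(n)}=r(v^{(n)},s^{(n)})\to0$ in $\ell_2$. Then all $v^{(n)}$ are supported in one finite set $F\subseteq\Lambda$.*

**Proof.** By definition 1, every term of the sum $\langle s^{(n)}-s^{(m)},v^{(n)}-v^{(m)}\rangle$ is non-negative. Therefore

$$\|Tv^{(n)}-Tv^{(m)}\|_{\mathcal H}^2\leqslant\langle r^{(n)}-r^{(m)},v^{(n)}-v^{(m)}\rangle\to0,\qquad n,m\to\infty.$$

Thus $Tv^{(n)}$ converges, and so $s^{(n)}=\frac2\tau\big(r^{(n)}+T^*(g-Tv^{(n)})\big)$ converges in norm to some $s\in\ell_2$.

On the support of $v^{(n)}$ we have $|s^{(n)}_\lambda|=1$. This support is therefore finite, and as soon as $\|s^{(n)}-s\|_2\leqslant\frac12$ it lies in the fixed finite set $\{\lambda:|s_\lambda|\geqslant\frac12\}$. □

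The following statement contains theorems 3.3, 3.8, 4.1 and 4.2 of [6].

**Theorem 3.3 (strong convergence).** *Let $\|T\|<1$, $\tau>0$ and $u^{(0)}\in\ell_1$, and let $(u^{(n)})$ be generated by (3) or (4). Then every subsequence has a further subsequence that converges in the $\ell_2$ norm. In particular, strong accumulation points exist and coincide with the weak ones. Each accumulation point $u^{(\infty)}$ minimizes $\mathcal J$ and satisfies*

$$u^{(\infty)}=\mathbb S_\tau\big(u^{(\infty)}+T^*(g-Tu^{(\infty)})\big). \tag{11}$$

**Proof.** By (8), the non-negative sequence $\mathcal J(u^{(n)})$ is non-increasing, so it converges. Hence $\tau\|u^{(n)}\|_2\leqslant\mathcal J(u^{(0)})$, and (8) gives $v^{(n)}-u^{(n)}\to0$ and $r^{(n)}\to0$ in $\ell_2$. By lemma 3.2, $(v^{(n)})$ is a bounded sequence in the finite-dimensional space $\ell_2(F)$. The first assertion follows from the Bolzano–Weierstrass theorem.

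Suppose that $u^{(n)}\to u^{(\infty)}$ along a subsequence. Along it, $v^{(n)}\to u^{(\infty)}$ in $\ell_2(F)$, where $\mathcal J$ is continuous. By (6) and (5),

$$\mathcal J(z)\geqslant\mathcal J(v^{(n)})+2\langle r^{(n)},z-v^{(n)}\rangle\quad(z\in\ell_1),\qquad v^{(n)}=\mathbb S_\tau\big(v^{(n)}+T^*(g-Tv^{(n)})+r^{(n)}\big).$$

In the limit these relations become $\mathcal J(z)\geqslant\mathcal J(u^{(\infty)})$ and (11). □

## 4. Convergence of the whole sequence

The proof of Fornasier's theorem is now complete, and we turn to his conjecture that the accumulation point is unique [6, remark after theorem 4.2]. We keep the notation of section 3 and write $\mathcal J_*=\min\mathcal J$. Taking $z$ in (6) to be a minimizer shows that $\mathcal J(v^{(n)})\to\mathcal J_*$.

**Lemma 4.1.** *There are $\kappa>0$ and $n_0$ such that $\mathcal J(v^{(n)})-\mathcal J_*\leqslant\kappa\|r^{(n)}\|_2^2$ for all $n\geqslant n_0$.*

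**Proof.** For $I\subseteq F$, let $P_I$ be the coordinate projection onto $I$ and put $A_I=P_IT^*TP_I$. These are finitely many positive semidefinite operators of finite rank. Choose $\kappa>0$ such that all their positive eigenvalues are at least $1/\kappa$. By diagonalization, $\langle A_Ih,h\rangle\leqslant\kappa\|A_Ih\|_2^2$ for all $I$ and $h$.

The pattern $(\operatorname{sign}v^{(n)}_\lambda)_{\lambda\in F}\in\{-1,0,1\}^F$ takes finitely many values. So there is $n_0$ such that, for each $n\geqslant n_0$, infinitely many $v^{(m)}$ have the same pattern as $v^{(n)}$.

For such $n$ and $m$, let $I$ be the common support and $h=v^{(n)}-v^{(m)}$. We have $s^{(n)}=s^{(m)}$ on $I$. Hence $A_Ih=P_I(r^{(n)}-r^{(m)})$, and $s^{(m)}$ is also a sign of $v^{(n)}$. The equality case of (6) gives

$$\mathcal J(v^{(n)})-\mathcal J(v^{(m)})=2\langle r^{(m)},h\rangle+\langle A_Ih,h\rangle\leqslant2\langle r^{(m)},h\rangle+\kappa\|r^{(n)}-r^{(m)}\|_2^2.$$

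Fix $n$ and let $m\to\infty$ through these indices. The claim follows because $h$ stays bounded, $r^{(m)}\to0$ and $\mathcal J(v^{(m)})\to\mathcal J_*$. □

**Theorem 4.2 (linear convergence).** *Under the assumptions of theorem 3.3, there are a finitely supported minimizer $u^{(\infty)}$ of $\mathcal J$ and constants $B>0$ and $q\in(0,1)$ such that*

$$\|u^{(n)}-u^{(\infty)}\|_2\leqslant\|u^{(n)}-u^{(\infty)}\|_1\leqslant Bq^n\qquad\text{for all }n\geqslant0.$$

*The constants may depend on $T$, $g$, $\tau$, the algorithm and $u^{(0)}$.*

**Proof.** Put $e_n=\mathcal J(u^{(n)})-\mathcal J_*$. For $n\geqslant n_0$, identity (7), convexity, lemma 4.1 and (8) give

$$e_{n+1}\leqslant(1-\theta)e_n+\theta\kappa C(e_n-e_{n+1}),$$

that is,

$$e_{n+1}\leqslant q^2e_n,\qquad q^2=1-\frac{\theta}{1+\theta\kappa C}. \tag{12}$$

By (7) and (8), $\|u^{(n+1)}-u^{(n)}\|_2\leqslant\sqrt{Ce_n}=\mathcal O(q^n)$. Hence $u^{(n)}$ converges in $\ell_2$ at this rate. By theorem 3.3 and its proof, the limit is a minimizer supported in $F$.

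On $F$ the $\ell_1$ and $\ell_2$ norms are equivalent. Outside $F$, (7) gives $u^{(n+1)}_\lambda=(1-\theta)u^{(n)}_\lambda$. Since $u^{(0)}\in\ell_1$ and $1-\theta\leqslant q$, the rate also holds in $\ell_1$. □

**Remark.** The argument gives no a priori bound on $q$. In particular, it does not quantify the acceleration over (2) observed numerically in [6].

## 5. An example and two variants

**The limit depends on the algorithm.** It is also conjectured in [6] that the limit agrees with that of (2). This can fail when the minimizer is not unique. Take

$$\Lambda_1=\{1\},\quad\Lambda_2=\{2\},\quad\mathcal H=\mathbb R,\quad Tu=\tfrac12(u_1+u_2),\quad g=2,\quad\tau=1,\quad u^{(0)}=0.$$

If $u_1,u_2\geqslant0$ and $\delta=2-u_1-u_2>0$, a local step adds $\delta/4$ to the coordinate concerned. One outer iteration therefore acts as follows.

| Algorithm | Increment of $u$ | New value of $\delta$ | Limit |
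|---|---|---|---|
| (2) | $(\delta/4,\ \delta/4)$ | $\delta/2$ | $(1,\ 1)$ |
| (3), $L_1=L_2=1$ | $(\delta/4,\ 3\delta/16)$ | $9\delta/16$ | $(8/7,\ 6/7)$ |
| (4), $L_1=1$, $L_2=2$ | $(\delta/8,\ 7\delta/32)$ | $21\delta/32$ | $(8/11,\ 14/11)$ |

The three limits are distinct minimizers. Moreover, $G_1(0,0)=(\frac12,0)$ and $G_1(0,1)=(\frac14,1)$, so a local step can increase distances.

**A weaker condition on $T$.** The assumption $\|T\|<1$ enters only in the proof of lemma 3.1. Suppose instead that $T$ is bounded and $c=2-\max_i\|TP_i\|^2>0$. Then the last term of (10) becomes $c\|x-y\|_2^2$, and (9) gives $\|P_ir^{(n)}\|_2\leqslant(1+\|T\|^2)\sqrt{KD}$. Only the value of $C$ changes. Thus theorems 3.3 and 4.2 hold whenever $\|TP_i\|<\sqrt2$ for all $i$.

**An additional quadratic penalty.** For $\mathcal J_\varepsilon=\mathcal J+\varepsilon\|\cdot\|_2^2$ with $\varepsilon>0$, the algorithms of [6] use $(1+\varepsilon)^{-1}\mathbb S_\tau$ in place of $\mathbb S_\tau$. In this case add $\varepsilon v$ to $r(v,s)$. Then (6) holds for $\mathcal J_\varepsilon$ with the extra term $\varepsilon\|z-v\|_2^2$ on the right. Identity (9) holds whenever $P_iw=P_iy$, which covers both of its uses, so lemma 3.1 remains valid. Completing the square in the new form of (6) gives

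$$\mathcal J_\varepsilon(v^{(n)})-\inf\mathcal J_\varepsilon\leqslant\varepsilon^{-1}\|r^{(n)}\|_2^2,$$

which takes the place of lemma 4.1. Hence (12) holds with $\kappa=1/\varepsilon$, and the iterates converge linearly in $\ell_2$. By Fatou's lemma, their limit is the unique minimizer of $\mathcal J_\varepsilon$.
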